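\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\capt}{cap}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\avg}{avg}

\title{Certifying and Learning Rule Lists on Noisy Data:\\ A Fourth-Root Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a lower bound on the training error of rule lists that accounts for label noise and assumes nothing about the features. For $M$ antecedents and accuracy $\eps\ge1/\poly(M)$, it is computed in time polynomial in $2^{M^{1/4+o(1)}}$ and in the number $N$ of observations, and it is valid for every data set. If the labels are independent given the features and $N\ge2^{M^{1/4+o(1)}}$, then with high probability the bound is at least the Bayes error minus~$\eps$. If, in addition, a list of $K$ rules attains the Bayes error and the penalty per rule is at least $1/\poly(M)$, then an exactly optimal rule list is found and certified in time $\poly(N)\,M^K$. The bounds used by CORELS can leave $2^{M/2}$ prefixes unpruned on such data, even for $K=0$.

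The proof rests on a structural theorem. Any data set has a computable, quasipolynomial family of groups of observations such that every union of antecedents is nearly a union of groups that overlap only $M^{1/2+\delta}$ times, for any fixed $\delta>0$. The exponent $1/2$ is optimal. This theorem also yields improper, distribution-free learners that run in time $2^{M^{1/4+o(1)}}$ at inverse polynomial accuracy: agnostic learners for rule lists and polynomial-size decision trees, and a noiseless PAC learner for polynomial-size DNF formulas. The best previous exponent known to us is $1/3$, which for DNF dates from 2001.
\end{abstract}

\section{Introduction}

Before a black box is trusted with an important decision, one would like to know whether a transparent model would do as well. Rule lists are among the most transparent models available: they are sequences of if-then statements, and the first statement that applies makes the prediction. The CORELS algorithm of \citet{Angelino18} finds the best rule list that can be assembled from $M$ given antecedents, where the objective is training error plus a penalty~$\lambda$ per rule. It also proves that no better list exists.

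That proof is the expensive part. In the experiments of \citet{Angelino18}, the optimum appears early and nearly all the remaining time goes to excluding its competitors. Label noise is one reason. If a third of the labels are unpredictable, then the optimal objective is about a third, and a proof must show that no long list recovers an appreciable part of that loss. CORELS does this with its \emph{equivalent points bound}, which counts the mistakes forced by identical observations with opposite labels. Without that bound, its runs on recidivism data exhaust memory before they finish. However, identical observations may not appear until the sample size is exponential in~$M$.

We ask how many observations are needed before the noise can be certified in polynomial time. We allow arbitrary features, since highly correlated features are the difficulty that \citet{Angelino18} single out. We also allow every observation its own unknown noise rate.

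We show that $2^{M^{1/4+o(1)}}$ observations suffice for inverse polynomial accuracy. Our algorithm outputs a number that lower bounds the training error of every rule list, and of every decision tree of a given polynomial size. The number is valid for all data. When the labels are independent and the sample is this large, it nearly reaches the Bayes error with high probability (Theorem~\ref{thm:main}). Suppose further that some rule list attains the Bayes error. If that list has $K$ rules and $\lambda\ge1/\poly(M)$, then searching to depth~$K$ certifies the exact optimum (Theorem~\ref{thm:exact}). Whatever its length, a single greedy pass finds a list whose training error is certified to be nearly minimal (Theorem~\ref{thm:greedy}).

The obstacle to such a bound is \emph{overlap}. If each observation satisfies at most $h$ of the antecedents in a prefix, then the set captured by the prefix is approximated by a polynomial of degree about~$\sqrt h$, and low-degree polynomials cannot fit noise. In general $h$ can be as large as~$M$. Our main technical result (Theorem~\ref{thm:overlap}) replaces the antecedents by groups of observations, mined from the features alone, for which the overlap is only $M^{1/2+o(1)}$. Taking the square root gives the exponent~$1/4$.

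The same groups can be used for prediction. Under any distribution of features and labels, we learn a classifier that is within $1/\poly(M)$ of the best rule list, or the best polynomial-size tree, in time $2^{M^{1/4+o(1)}}$. We learn polynomial-size DNF formulas over $M$ variables from noiseless examples in the same time (Corollary~\ref{cor:learn}). This improves the bound $2^{\tilde O(M^{1/3})}$ of \citet{KS04}. These learners are improper: the classifier that they return is itself a black box.

Our results are asymptotic, with large constants, and we report no experiments. For the regularized objective, the new exponent matters when $\lambda$ is below about $M^{-1/2}$. For larger~$\lambda$, competitive lists have at most about $\sqrt M$ rules, so their overlap is small already.

\section{Related Work}

Rule lists were introduced by \citet{Rivest87}. The branch-and-bound approach of \citet{Angelino18} was extended to trees by \citet{Hu19} and \citet{Lin20}, who retain the equivalent points bound. \citet{McTavish22} use the errors of a reference black box as a guess for the unavoidable loss. This speeds up the search, but the guess need not be a valid lower bound. Ours always is.

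Certifying that a class cannot fit random labels is essentially equivalent to learning it agnostically \citep{KL18}, so the closest quantitative results come from learning theory. Polynomial regression \citep{KKMS08}, with the Chebyshev approximation of \citet{NS94}, learns conjunctions agnostically in time $2^{\tilde O(\sqrt M)}$. \citet{DKR25} and \citet{CPS26} reduced this to $2^{\tilde O(M^{1/3})}$ by passing to examples on which a polynomial of lower degree suffices. We follow that plan, but lower the degree in a different way. For DNF, the algorithm of \citet{KS04}, first published in 2001, is the fastest distribution-free algorithm that we know of. \citet{RS10} showed that a linear threshold representation of polynomial-size DNF over a fixed set of features needs $2^{\Omega(M^{1/3})}$ features. Our features depend on the data, so that barrier does not apply; see \citet{Patel26} for a separation between distribution-free statistical query learning and dimension complexity. Polynomial time is impossible for DNF if learning with errors is subexponentially hard \citep{Vardi26}.

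Our structural theorem can be read as a statement about set disjointness under product distributions. \citet{BFS86} showed that its classical communication cost is $\tilde\Theta(\sqrt M)$, and \citet{BGK15} give the bound $\tilde\Theta(M^{1/4})$ for quantum protocols with constant error. The latter result suggested our exponent. We do not use their protocol. We need error far below $1/M$, and we need a construction that runs without knowing any distribution on the second set.

Two ingredients of our proof come from the work of \citet{KM23} and its developments by \citet{KLM24} and \citet{AFKLM24}. One is to decompose a matrix, by density increments, into pieces with controlled high moments. The other is the positivity argument that turns an upper bound on those moments into two-sided concentration. The new elements are an accounting in which a set of $u$ antecedents costs about~$\sqrt u$, and an explicit list of sets that covers every union for which concentration fails. We also use multiplicative weights \citep[see][]{AHK12}. Our greedy procedure is a weighted form of Rivest's; \citet{CKMY20} give a related conversion from improper to proper classifiers under Massart noise.

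\section{Certifying Optimal Rule Lists}
\label{sec:framework}

We first fix notation (\S\ref{sec:notation}) and the noise model (\S\ref{sec:objective}), and outline the argument (\S\ref{sec:outline}). We then derive the bounds that make up a certificate.

\subsection{Notation}
\label{sec:notation}

There are $M\ge2$ antecedents and $N$ observations. Observation $n$ has a label $y_n\in\{-1,1\}$ and a vector $x_n\in\{0,1\}^M$ that records which antecedents it satisfies. Let $A_n=\{i:x_{n,i}=1\}$. A set $S\subseteq[M]$ of antecedents \emph{captures} the observations in
\[
\capt(S)=\{n\in[N]:A_n\cap S\ne\emptyset\}.
\]
A rule list $d$ of length $K$ is a sequence of $K$ distinct antecedents, each with a label, followed by a default label. It predicts the label of the first satisfied antecedent, or the default if there is none. A \emph{prefix} is an initial segment of its rules.

A \emph{literal} is an antecedent or its negation. A \emph{cell} is a conjunction of any number of literals, viewed as a function $c:\{0,1\}^M\to\{0,1\}$. An \emph{$L$-cell model} is a classifier that is constant on each part of a partition of $\{0,1\}^M$ into at most $L$ cells. Every rule list is an $(M+1)$-cell model, and every decision tree with $L$ leaves is an $L$-cell model.

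We write $\log$ for the base-two logarithm. For $z\ge2$, the symbol $T(z)$ denotes an explicit bound of the form
\[
T(z)=2^{M^{1/4+o(1)}\log^2z}.
\]
The $o(1)$ term depends only on $M$ and is $O(\sqrt{\log\log M/\log M})$; its constant may differ between statements. In particular, $T(z)=2^{M^{1/4+o(1)}}$ when $z\le\poly(M)$.

\subsection{Objective Function and Noise Model}
\label{sec:objective}

Let $\ell(d)$ be the fraction of observations that $d$ misclassifies. The objective of a list of length $K$ is
\[
R(d)=\ell(d)+\lambda K.
\]
For a prefix $d_p$, let $b(d_p)$ be $\lambda$ times its length plus the fraction of observations that it captures and misclassifies. This is the basic lower bound in CORELS.

We say that the data have \emph{independent labels} if $x_1,\dots,x_N$ are fixed and arbitrary, and the $y_n$ are independent with arbitrary probabilities $\eta_n=\Pr(y_n=1)$. The algorithm does not know the~$\eta_n$. The \emph{Bayes error} is
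\[
e^*=\frac1N\sum_{n=1}^N\min(\eta_n,1-\eta_n).
\]
We use this model only to show that our bounds are strong. Their validity never depends on it.

\subsection{Certification Framework}
\label{sec:outline}

The argument has five steps.
\begin{itemize}
\item Weights that balance the two labels on every cell give a lower bound on the error of every rule list. (\S\ref{sec:balanced}, Theorem~\ref{thm:balanced})
\item Every union of antecedents is close to a union of pre-mined groups with small overlap. (\S\ref{sec:overlap}, Theorem~\ref{thm:overlap})
\item Balance on all $3^M$ cells therefore follows from far fewer linear conditions. (\S\ref{sec:dictionary}, Theorem~\ref{thm:dictionary})
\item With enough independent labels, weights that meet these conditions account for nearly all of the Bayes error. (\S\ref{sec:main}, Theorem~\ref{thm:main})
\item Once the noise is accounted for, little search remains. (\S\ref{sec:optimal}, Theorems~\ref{thm:exact} and~\ref{thm:greedy})
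\end{itemize}

\subsection{Balanced Weights Bound}
\label{sec:balanced}

Call $\beta\in[0,1]^N$ \emph{$\eps$-balanced} if $|\sum_n\beta_ny_nc(x_n)|\le\eps N$ for every cell~$c$. Define its value, and the residual error of a classifier $d$, by
\[
\val(\beta)=\frac1{2N}\sum_n\beta_n,\qquad
\ell_\beta(d)=\frac1N\sum_n(1-\beta_n)\,\one[d(x_n)\ne y_n]\ \ge0.
\]

\begin{theorem}[Balanced weights bound]
\label{thm:balanced}
Let $\beta$ be $\eps$-balanced. Every $L$-cell model $d$ satisfies
\begin{equation}
\bigl|\ell(d)-\val(\beta)-\ell_\beta(d)\bigr|\le L\eps/2.
\label{eq:balanced}
\end{equation}
Moreover, every rule list $d$ that starts with a prefix $d_p$ satisfies
\[
R(d)\ge b(d_p)+\frac1{2N}\sum_{n\text{ not captured by }d_p}\beta_n-\frac{(M+1)\eps}2.
\]
\end{theorem}

\begin{proof}
For every $n$,
\[
\one[d(x_n)\ne y_n]=\tfrac12\beta_n+(1-\beta_n)\one[d(x_n)\ne y_n]-\tfrac12\beta_ny_nd(x_n).
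\]
On a cell where $d$ is constant, the last term sums to at most $\eps N/2$ in absolute value. Summing over all cells of $d$ gives~\eqref{eq:balanced}. For the second claim, sum only over the cells of $d$ that come after~$d_p$, and drop the middle term.
\end{proof}

The equivalent points bound is a special case. In a class of identical observations with $s$ majority and $t$ minority labels, give weight $t/s$ to the former and weight $1$ to the latter. These weights are $0$-balanced, and the class contributes $t/N$ to their value. General balanced weights do not need any two observations to coincide. The difficulty is to verify that they are balanced.

\subsection{Upper Bound on Overlap}
\label{sec:overlap}

The next theorem is the core of the paper. It involves no labels. Set
\[
\Lambda=\lceil\log M\rceil+30.
\]

\begin{theorem}[Upper bound on overlap]
\label{thm:overlap}
Let $0<\eps\le1/2$, and let $1/\delta\ge2$ be an integer. There is a bound $B$ with $\log B\le\Lambda^{O(1/\delta)}\log(1/\eps)$, and a deterministic algorithm with the following guarantee. Given any $A_1,\dots,A_N\subseteq[M]$, it computes in time $\poly(N,B)$ a family $\mathcal X$ of at most $B$ subsets of $[N]$, possibly with repetitions. For every $S\subseteq[M]$ there is a subfamily $\mathcal X_S$ such that
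\begin{enumerate}
\item[(i)] every observation belongs to at most $4\Lambda^2M^{1/2+\delta}$ members of $\mathcal X_S$, and
\item[(ii)] the union of $\mathcal X_S$ differs from $\capt(S)$ in at most $\eps N$ observations.
\end{enumerate}
\end{theorem}

\begin{proof}
See \S\ref{sec:groups}.
\end{proof}

The bound $B$ does not depend on $N$, and one family serves all $2^M$ sets~$S$. It is important that (i) has no exceptions, because the polynomial that we apply next is very large outside its intended range. The exponent $1/2$ cannot be lowered, even for independent categorical attributes.

\begin{proposition}[Lower bound on overlap]
\label{prop:lower}
Let $r\ge8$ and $M=r^2$. Let the observations be all $r^r$ combinations of $r$ attributes with $r$ values each, with one antecedent for each attribute and value. Suppose that a family of $B\ge2$ sets has, for every $S$, a subfamily that satisfies (ii) with $\eps=1/100$ and contains each observation at most $h$ times. Then $h=\Omega(\sqrt M/\log^2B)$.
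\end{proposition}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Upper Bound on the Number of Balance Conditions}
\label{sec:dictionary}

\begin{theorem}[A dictionary for all cells]
\label{thm:dictionary}
For $0<\eps\le1/2$ there is an integer $Q\le T(1/\eps)$, depending only on $M$ and $\eps$, such that the following holds. From any $x_1,\dots,x_N$ one can compute, deterministically and in time $\poly(N,Q)$, a list $\Phi$ of at most $Q$ functions $\phi:[N]\to\{0,1\}$. For every cell $c$ there is $a\in\mathbb R^\Phi$ with $\|a\|_1\le Q$ and
\[
\frac1N\sum_{n=1}^N\Bigl|c(x_n)-\sum_{\phi\in\Phi}a_\phi\,\phi(n)\Bigr|\le\eps.
\]
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:overlap} to the $2M$ literals, with error $\eps/2$ and $1/\delta=\lceil\sqrt{\Lambda/\log\Lambda}\,\rceil$. Let $h$ be the integer part of the bound in~(i). Both $M^\delta$ and $\Lambda^{O(1/\delta)}$ are $2^{O(\sqrt{\Lambda\log\Lambda})}$, so
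\[
h\le M^{1/2+o(1)},\qquad \log B\le M^{o(1)}\log(1/\eps).
\]

There is a polynomial $P$ of degree $D=\min(h,\lceil\sqrt h\ln(4/\eps)\rceil)$ with $P(0)=1$ and $|P(j)|\le\eps/2$ for $j=1,\dots,h$. If $D=h$, take $P(t)=\prod_{j=1}^h(1-t/j)$. Otherwise take
\[
P(t)=\mathrm{Ch}_D\Bigl(\frac{h+1-2t}{h-1}\Bigr)\Big/\,\mathrm{Ch}_D\Bigl(\frac{h+1}{h-1}\Bigr),
\]
where $\mathrm{Ch}_D$ is the Chebyshev polynomial. The numerator has absolute value at most $1$ on $[1,h]$, and the denominator is at least $\frac12\bigl(\frac{\sqrt h+1}{\sqrt h-1}\bigr)^D\ge\frac12e^{2D/\sqrt h}\ge2/\eps$.

Let $\Phi$ consist of the indicators of all intersections of at most $D$ members of $\mathcal X$, including the constant~$1$. Put $Q=(2B+1)^D$. Then $|\Phi|\le Q\le T(1/\eps)$.

Given a cell $c$, let $S$ be the set of negations of its literals, so that $c(x_n)=1$ exactly when $n\notin\capt(S)$. Let $t_n\le h$ be the number of members of $\mathcal X_S$ that contain~$n$. By~(ii), $c(x_n)=\one[t_n=0]$ for all but $\eps N/2$ observations. Also $|\one[t_n=0]-P(t_n)|\le\eps/2$ for every~$n$. Hence $P(t_n)$ approximates $c(x_n)$ with average error at most~$\eps$.

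Finally, expand $P(t)=\sum_{j=0}^D\pi_j\binom tj$, where $\pi_j$ is the $j$th forward difference of $P$ at~$0$. Since $|P|\le1$ on $\{0,\dots,D\}$, we have $|\pi_j|\le2^j$. The function $n\mapsto\binom{t_n}j$ is the sum of the indicators of all $j$-fold intersections from $\mathcal X_S$. The total coefficient weight is thus at most $\sum_{j\le D}(2B)^j\le Q$.
\end{proof}

\subsection{Lower Bound on Training Error}
\label{sec:main}

With $\Phi$ and $Q$ from Theorem~\ref{thm:dictionary}, consider the linear program
\begin{equation}
\text{maximize }\val(\beta)\quad\text{over }\beta\in[0,1]^N\quad\text{subject to}\quad
\Bigl|\frac1N\sum_n\beta_ny_n\phi(n)\Bigr|\le\frac\eps Q\quad(\phi\in\Phi).
\label{eq:lp}
\end{equation}
We call $\eps$ its \emph{precision}, and always take it to be rational. The program is feasible, since $\beta=0$ is allowed, and it can be solved in time $\poly(N,Q)$.

\begin{lemma}[Validity and strength of the program]
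\label{lem:lp}
Every feasible solution of~\eqref{eq:lp} is $2\eps$-balanced. If the data have independent labels and $N\ge2(Q/\eps)^2\ln(3Q/\zeta)$, where $0<\zeta<1$, then the optimal value is at least $e^*-\eps$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
Replacing a cell by its approximation from Theorem~\ref{thm:dictionary} changes $\frac1N\sum_n\beta_ny_nc(x_n)$ by at most~$\eps$. The approximation itself contributes at most $\|a\|_1\,\eps/Q\le\eps$. This proves the first claim.

For the second, let $\beta_n$ be $\min(\eta_n,1-\eta_n)$ divided by the probability of the label that observation $n$ actually received. These weights are independent and lie in $[0,1]$. They satisfy
\[
\E[\beta_ny_n]=0,\qquad \E[\beta_n]=2\min(\eta_n,1-\eta_n).
\]
The list $\Phi$ does not depend on the labels. By Hoeffding's inequality, the constraint for each $\phi$ fails with probability at most $2\exp(-N\eps^2/(2Q^2))\le2\zeta/(3Q)$. Likewise, $\val(\beta)<e^*-\eps$ with probability at most $\exp(-8N\eps^2)\le\zeta/3$. A union bound completes the proof.
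\end{proof}

\begin{theorem}[Certified noise bound]
\label{thm:main}
Given a data set, an integer $L\ge1$ and $0<\eps\le1/2$, a deterministic algorithm computes a number $\hat b$ in time $\poly(N,T(L/\eps))$ such that:
\begin{enumerate}
\item[(i)] For every data set, every $L$-cell model $d$ has $\ell(d)\ge\hat b$.
\item[(ii)] If the data have independent labels and $N\ge T(L/\eps)\log(1/\zeta)$, where $0<\zeta\le1/2$, then $\hat b\ge e^*-\eps$ with probability at least $1-\zeta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Solve~\eqref{eq:lp} with precision $\eps'=\eps/(L+1)$ and output $\hat b=\val(\beta)-L\eps'$. The solution is $2\eps'$-balanced, so~\eqref{eq:balanced} gives~(i). In the setting of~(ii), Lemma~\ref{lem:lp} gives $\val(\beta)\ge e^*-\eps'$ with probability at least $1-\zeta$.
\end{proof}

The vector $\beta$ is a certificate that a third party can check, by recomputing $\Phi$ and testing the constraints of~\eqref{eq:lp}. The checker does not need to believe the noise model.

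\subsection{Certificates of Optimality}
\label{sec:optimal}

The bound $\hat b$ is most useful when a rule list is about as accurate as any classifier can be. In that case it removes almost all of the search.

\begin{theorem}[Exact optimum]
\label{thm:exact}
For $0<\lambda\le1$, there is a deterministic algorithm that returns a minimizer of $R$ on every data set. Suppose that the data have independent labels, that $N\ge T(M/\lambda)\log(1/\zeta)$ with $0<\zeta\le1/2$, and that some rule list of length $K$ has expected training error at most $e^*+\Delta$. Then, with probability at least $1-2\zeta$, the algorithm stops within time $\poly(N)\,M^{K+\lceil\Delta/\lambda\rceil}$. It does not need to know $K$ or~$\Delta$.
\end{theorem}

\begin{proof}
Compute $\hat b$ with $L=M+1$ and $\eps=\lambda/2$. Enumerate rule lists in order of length, giving each rule its majority label, and let $R^c$ be the best objective seen so far. Stop before length $K'$ if $\hat b+\lambda K'\ge R^c$, or if $K'>M$. By Theorem~\ref{thm:main}(i), no list that was skipped has an objective below~$R^c$.

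Let $d^\circ$ be the list in the hypothesis. By Theorem~\ref{thm:main}(ii) and Hoeffding's inequality, with probability at least $1-2\zeta$ we have both $\hat b\ge e^*-\lambda/2$ and $\ell(d^\circ)\le e^*+\Delta+\lambda/2$. Once length $K$ has been enumerated,
\[
R^c\le\ell(d^\circ)+\lambda K\le\hat b+\lambda(K+1)+\Delta.
\]
The algorithm therefore stops before length $K+\lceil\Delta/\lambda\rceil+1$.
\end{proof}

If only accuracy matters, then no enumeration is needed, however long the best list is.

\begin{theorem}[Nearly minimal error without search]
\label{thm:greedy}
Let $0<\eps,\zeta\le1/2$. Suppose that the data have independent labels, that $N\ge T(M/\eps)\log(1/\zeta)$, and that some rule list has expected training error~$e^*$. In time $\poly(N)$ one can compute a rule list $\hat d$ and a number $\hat b$ such that every rule list has error at least $\hat b$ and, with probability at least $1-2\zeta$, $\ell(\hat d)\le\hat b+\eps$.
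\end{theorem}

\begin{proof}
Let $L=M+1$. Solve~\eqref{eq:lp} with precision $\eps'=\eps/(L(L+4))$, and set $\hat b=\val(\beta)-L\eps'$. This is a valid lower bound by~\eqref{eq:balanced}. Let $d^\circ$ be the list in the hypothesis. With probability at least $1-2\zeta$, we have $\val(\beta)\ge e^*-\eps'$ and $\ell(d^\circ)\le e^*+\eps'$. Then~\eqref{eq:balanced} gives $\ell_\beta(d^\circ)\le(L+2)\eps'$.

Build $\hat d$ from the top. At each step, consider every unused antecedent and also the default, each with either label. Append the rule that adds the least to $\ell_\beta$ on the observations that it newly captures. Stop when the default is chosen.

At any step, consider the first rule of $d^\circ$ whose antecedent is unused, or its default if there is none. All earlier antecedents of $d^\circ$ have been used. Hence this rule agrees with $d^\circ$ on every observation that it would newly capture, and it costs at most $\ell_\beta(d^\circ)$. There are at most $L$ steps, so $\ell_\beta(\hat d)\le L(L+2)\eps'$. By~\eqref{eq:balanced}, $\ell(\hat d)\le\val(\beta)+L(L+3)\eps'=\hat b+\eps$.
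\end{proof}

The bounds implemented in CORELS do not give such guarantees, even when the labels are pure noise.

\begin{proposition}[Prefixes that survive the CORELS bounds]
\label{prop:corels}
Let $M$ be even, let $\lambda=1/(10M)$, and let $M^3\le N\le2^{M/8}$. Let half of the antecedents hold with probability $1/2$ and the others with probability $1/M$, and let the labels be fair coins, all independently. With probability $1-o(1)$ as $M\to\infty$, every prefix made of the rare antecedents passes the hierarchical, lookahead, support and equivalent points tests of \citet{Angelino18}.
\end{proposition}

\begin{proof}
With probability $1-o(1)$, the following four statements hold. No two observations are identical, since $N^22^{-M/2}\to0$. Each rare antecedent is the only rare antecedent satisfied by at least $N/(4M)$ observations, by a Chernoff bound. The rare antecedents together capture at most half of the data, since the expected fraction tends to $1-e^{-1/2}$. Each of the $2^{O(M\log M)}$ rule lists has error at least $0.49$, by Hoeffding's inequality.

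The first statement makes the equivalent points bound zero. By the second, each rule in a prefix of rare antecedents, with its majority label, correctly classifies a fraction at least $1/(8M)>\lambda$ of the data. By the third, $b(d_p)+\lambda\le1/4+1/20+\lambda<0.49$. By the fourth, this is below the objective of every list.
\end{proof}

The permutation bound keeps one ordering of each set, so $2^{M/2}$ prefixes remain. On the same data, Theorem~\ref{thm:exact} applies with $K=\Delta=0$ and takes time $\poly(N)$ once $N\ge2^{M^{1/4+o(1)}}$.

\section{Computing Groups with Small Overlap}
\label{sec:groups}

This section proves Theorem~\ref{thm:overlap}. The construction is recursive, and it treats a subproblem on $u$ antecedents as having cost $u^{1/2+\delta}$. We repeatedly extract a group of observations of one of two kinds. In a \emph{local} group, all members concentrate on one small set of antecedents, and we recurse on that set. A \emph{regular} group behaves like a random one. Any set $S$ either captures almost all of its members, so that the group can be counted once, or has its relevant part covered cheaply by sets from a short list, on which we recurse.

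We fix parameters (\S\ref{sec:parameters}), prove an inequality that supplies the short list (\S\ref{sec:slices}), extract one group (\S\ref{sec:extract}), and assemble the groups into a tree (\S\ref{sec:tree}).

\subsection{Parameters}
\label{sec:parameters}

Let $k$ be the least even integer with $2^k\ge17\Lambda^2M/\eps$, and set
\begin{equation}
\theta=(200\Lambda^3)^{-2},\qquad m=\frac k{4\theta},\qquad \alpha=\frac{\theta^2}\Lambda,\qquad
Z=\Bigl(\frac{2\Lambda}\alpha\Bigr)^{1/\delta},\qquad \rho=\frac{\theta^2}Z.
\label{eq:parameters}
\end{equation}
Then $m$ is an integer, $1/\rho=\Lambda^{O(1/\delta)}$, and $\sqrt{M/\theta}\le e^\Lambda$. We use one elementary fact twice. If a set of at most $M$ elements successively loses fractions $\varphi_1,\varphi_2,\dots$ of its current elements, then
\begin{equation}
\sum_j\varphi_j\le1+\frac12+\dots+\frac1M\le\Lambda.
\label{eq:harmonic}
\end{equation}

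\subsection{Slice Bound}
\label{sec:slices}

Let $U$ be a set of size $u$, and let $w$ be a positive probability distribution on~$U$. For a distribution $p$, we write $\E_{p^j}$ for expectation over $j$ independent draws from~$p$. For $F:U^j\to\mathbb R$, let $\|F\|=(\E_{w^j}F^2)^{1/2}$, and for $0\le t\le j$ define
\[
F_t(i_1,\dots,i_t)=\bigl(\E_{(i_{t+1},\dots,i_j)\sim w^{j-t}}F(i_1,\dots,i_j)^2\bigr)^{1/2}.
\]
A \emph{slice} of $F$ is a function $g=F_t(i_1,\dots,i_{t-1},\cdot)$ on $U$, where $1\le t\le j$. Slices are nonnegative. Let $\mathcal V(F)$ be the family of all nonempty sets $\{i:g(i)>\tau\}$, where $g$ is a slice and $\tau\ge0$. There are at most $ju^{j-1}$ slices, so $|\mathcal V(F)|\le ju^j$.

\begin{lemma}[Slice bound]
\label{lem:slice}
If a distribution $p$ on $U$ satisfies $\E_pg\le C\|g\|$ for every slice $g$ of $F$, then $\E_{p^j}|F|\le C^j\|F\|$.
\end{lemma}

\begin{proof}
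The slice $F_t(i_1,\dots,i_{t-1},\cdot)$ has norm $F_{t-1}(i_1,\dots,i_{t-1})$. Averaging the hypothesis over $(i_1,\dots,i_{t-1})\sim p^{t-1}$ gives $\E_{p^t}F_t\le C\,\E_{p^{t-1}}F_{t-1}$. Now use $F_j=|F|$ and $F_0=\|F\|$.
\end{proof}

Thus a distribution with very small support obeys the same bound as one whose density has norm $C$, provided that it passes a list of tests determined by $F$ alone.

We will check these tests through level sets. Suppose that $u\le M$ and $w(i)\ge\theta/u$ for all~$i$. Let $g\ge0$ have $\|g\|=1$, and put $V_\tau=\{i:g(i)>\tau\}$. Then $g\le\sqrt{u/\theta}\le e^\Lambda$, so for every distribution $p$,
\begin{equation}
\E_pg=\int_0^{e^\Lambda}p(V_\tau)\,d\tau,\qquad\text{and}\qquad w(V_\tau)\le\tau^{-2}.
\label{eq:levels}
\end{equation}

\subsection{Extracting One Group}
\label{sec:extract}

Let $U\subseteq[M]$ have size $u$. Let $Y$ be a nonempty set of observations, each with a nonempty \emph{working set} $E_n\subseteq U$. Write $p_n$ for the uniform distribution on~$E_n$.

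\begin{lemma}[Group extraction]
\label{lem:extract}
Algorithm~\ref{alg:extract} returns a group $X\subseteq Y$ with $|X|\ge\kappa|Y|$, where
\[
\kappa=3^{-3\Lambda m(2\Lambda/\rho^2+1)}.
\]
The group is of one of the following two kinds.
\begin{description}
\item[Local.] It comes with a set $V\subseteq U$ such that $|V|\le u/Z$ and $p_n(V)>\alpha\sqrt{|V|/u}$ for all $n\in X$.
\item[Regular.] It comes with a set $H\subseteq U$ such that $p_n(H)\ge1/4$ for all $n\in X$, and a family $\mathcal W$ of at most $ku^k$ subsets of $H$, each of size at most $u/2$. Every $S\subseteq[M]$ satisfies at least one of two conditions:
\begin{description}
\item[(hit)] $E_n\cap S\neq\emptyset$ for all but at most $2^{2-k}|X|$ observations $n\in X$;
\item[(cover)] $S\cap H$ is covered by a possibly empty collection of sets $W\in\mathcal W$ with $\sum_W\sqrt{|W|/u}\le1/(8\Lambda)$.
\end{description}
\end{description}
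\end{lemma}

The algorithm maintains a set $X$ and a distribution $v$ on~$U$. From these it forms
\begin{equation}
w=(1-\theta)v+\frac\theta u,\qquad f_n=\frac{p_n}w,\qquad
F=\avg_{n\in X}f_n^{\otimes m},\qquad G=\avg_{n\in X}(f_n-1)^{\otimes k},
\label{eq:state}
\end{equation}
and $H=\{i:v(i)\ge1/(2u)\}$. Here $f^{\otimes j}(i_1,\dots,i_j)=f(i_1)\cdots f(i_j)$, and norms and slices are taken with respect to~$w$. The \emph{test sets} are the members of $\mathcal V(F)$ and the set $U\setminus H$. Observation $n$ \emph{fails} a test set $V$ if either
\begin{enumerate}
\item[(a)] $|V|\le u/Z$ and $p_n(V)>\alpha\sqrt{|V|/u}$, or
\item[(b)] $p_n(V)>v(V)+\rho$.
\end{enumerate}

\begin{algorithm}[t]
\caption{Extract one group from the observations $Y$.}
\label{alg:extract}
\begin{algorithmic}
\State $X\gets Y$; \ $v\gets$ the uniform distribution on $U$
\Loop
  \State Compute $w$, $F$, $G$, $H$ and the test sets from $X$ and $v$
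  \State $X^+\gets\{n\in X:n\text{ fails no test set}\}$
  \If{$|X\setminus X^+|\le3^{-\Lambda m}|X|$}
    \State $\mathcal W\gets\{V\cap H:V\in\mathcal V(G),\ 0<|V\cap H|\le u/2\}$
    \State \Return the regular group $(X^+,H,\mathcal W)$
  \EndIf
  \State Choose the test set $V$ and the condition, (a) or (b), with the most failures in $X$
  \State $X\gets\{n\in X:n\text{ fails }V\text{ by that condition}\}$
  \If{the condition is (a)}
    \State \Return the local group $(X,V)$
  \EndIf
  \State Multiply $v(i)$ by $1+\rho$ for each $i\in V$, and renormalize $v$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Lemma~\ref{lem:extract}]
\emph{Step 1: the size of the group.} There are at most $mu^m+1\le3^{\Lambda m}$ test sets. Each restriction of $X$ therefore keeps a fraction at least $3^{-2\Lambda m}/2\ge3^{-3\Lambda m}$ of it. Passing from $X$ to $X^+$ at the end keeps at least half.

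Suppose that $v$ has been updated $r$ times, using sets $V_1,\dots,V_r$, and let $v_t$ be its value before update~$t$. Take any $n$ in the current $X$, and put $\sigma=\sum_tp_n(V_t)\le r$. This observation failed each $V_t$ by~(b), so $\sum_tv_t(V_t)\le\sigma-r\rho$. Let $c_i$ count the sets $V_t$ that contain~$i$. Then $\max_ic_i\ge\sigma$, and
\[
(1+\rho)^\sigma\le\sum_{i\in U}(1+\rho)^{c_i}=u\prod_{t=1}^r\bigl(1+\rho\,v_t(V_t)\bigr)\le u\,e^{\rho(\sigma-r\rho)}.
\]
Since $\ln(1+\rho)\ge\rho-\rho^2/2$, we obtain $r\rho^2-\sigma\rho^2/2\le\ln u$. Hence $r\le2\Lambda/\rho^2$. The algorithm thus terminates, and its output has at least $\kappa|Y|$ members.

A local group has the stated property by~(a). For the rest of the proof, suppose that the output is regular. We use $X,X^+,v,w,F,G,H$ for their values in the last iteration, so the returned group is~$X^+$. Since $v(U\setminus H)\le1/2$, each $n\in X^+$ has $p_n(H)\ge1/2-\rho\ge1/4$.

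\medskip\noindent\emph{Step 2: the norm of $F$.} Fix $n\in X^+$ and a nonzero slice $g$ of $F$, scaled so that $\|g\|=1$. Put $\tau_0=Z/\theta$. Because (b) does not occur,
\[
\int_0^{\tau_0}p_n(V_\tau)\,d\tau\le\E_vg+\rho\tau_0\le\frac{\E_wg}{1-\theta}+\theta\le1+3\theta.
\]
For $\tau\ge\tau_0$, \eqref{eq:levels} gives $|V_\tau|/u\le w(V_\tau)/\theta\le1/(\theta\tau^2)\le1/Z$. Because (a) does not occur, $p_n(V_\tau)\le\alpha/(\sqrt\theta\,\tau)\le\alpha/(\theta\tau)$. The rest of the integral in~\eqref{eq:levels} is therefore at most $\alpha\Lambda/\theta=\theta$. So $\E_{p_n}g\le1+4\theta$, and Lemma~\ref{lem:slice} gives
\[
\E_{p_n^m}F\le(1+4\theta)^m\|F\|\le e^k\|F\|\qquad(n\in X^+).
\]
For any $n\in X$, we have $\|f_n\|^2=\sum_ip_n(i)^2/w(i)\le u/\theta\le e^{2\Lambda}$. By Cauchy--Schwarz,
\[
\E_{p_n^m}F=\E_{w^m}\bigl[f_n^{\otimes m}F\bigr]\le e^{\Lambda m}\|F\|.
\]
Averaging over $X$, and using the last bound only outside $X^+$, gives
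\[
\|F\|^2=\avg_{n\in X}\E_{p_n^m}F\le\bigl(e^k+3^{-\Lambda m}e^{\Lambda m}\bigr)\|F\|.
\]
Hence $\|F\|\le2e^k$.

\medskip\noindent\emph{Step 3: the norm of $G$.} Since $\E_wf_n=1$, we have $\E_w[f_nf_{n'}]=1+\E_w[(f_n-1)(f_{n'}-1)]$. The binomial theorem gives
\[
\|F\|^2=\avg_{n,n'\in X}\bigl(\E_w[f_nf_{n'}]\bigr)^m
=\sum_{j=0}^m\binom mj\Bigl\|\avg_{n\in X}(f_n-1)^{\otimes j}\Bigr\|^2\ge\binom mk\|G\|^2.
\]
As $\binom mk\ge(m/k)^k=(4\theta)^{-k}$, it follows that
\begin{equation}
\|G\|\le2\,(2e\sqrt\theta)^k.
\label{eq:G}
\end{equation}

\medskip\noindent\emph{Step 4: hit or cover.} Given $S$, start with $S'=S\cap H$. As long as $S'$ is nonempty and some $V\in\mathcal V(G)$ satisfies
\begin{equation}
\frac{|S'\cap V|}{|S'|}>8\Lambda^2\sqrt{|V\cap H|/u},
\label{eq:peel}
\end{equation}
record the set $W=V\cap H$ and delete its elements from~$S'$. By~\eqref{eq:peel}, each recorded set is nonempty and has size at most $u/2$, so it belongs to~$\mathcal W$. By~\eqref{eq:harmonic}, the recorded sets satisfy $\sum_W\sqrt{|W|/u}\le\Lambda/(8\Lambda^2)$. If $S'$ becomes empty, then (cover) holds.

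Otherwise, let $p$ be uniform on the final $S'$. Let $g$ be a nonzero slice of $G$, scaled so that $\|g\|=1$. On $H$ we have $w(i)\ge1/(2u)$, so $|V_\tau\cap H|/u\le2w(V_\tau)\le2/\tau^2$. No set satisfies~\eqref{eq:peel}, so $p(V_\tau)\le8\sqrt2\,\Lambda^2/\tau$. Splitting the integral in~\eqref{eq:levels} at $\tau=1$ gives
\[
\E_pg\le1+8\sqrt2\,\Lambda^3\le16\Lambda^3.
\]
By Lemma~\ref{lem:slice} and~\eqref{eq:G},
\[
\avg_{n\in X}(\E_pf_n-1)^k=\E_{p^k}G\le(16\Lambda^3)^k\|G\|\le2\Bigl(\frac{32e}{200}\Bigr)^k\le2^{1-k}.
\]
Each term on the left is nonnegative, because $k$ is even. If $E_n\cap S=\emptyset$, then $\E_pf_n=0$ and the term equals~$1$. So at most $2^{1-k}|X|\le2^{2-k}|X^+|$ observations have $E_n\cap S=\emptyset$, and (hit) holds.
\end{proof}

\subsection{Group Tree}
\label{sec:tree}

A \emph{node} consists of a universe $U\subseteq[M]$, a set $Y$ of observations, and a nonempty working set $E_n\subseteq U\cap A_n$ for each $n\in Y$. Each node has its own copy of the working sets. The root has universe $[M]$ and contains every observation with $A_n\ne\emptyset$, with $E_n=A_n$. Algorithm~\ref{alg:tree}, started at the root with $\mathcal X$ empty, builds the whole tree. Nodes without observations are omitted.

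\begin{algorithm}[t]
\caption{Process a node with universe $U$, observations $Y$ and working sets $E_n$.}
\label{alg:tree}
\begin{algorithmic}
\While{more than $2^{-k}|Y|$ observations have $E_n\ne\emptyset$}
  \State Run Algorithm~\ref{alg:extract} on those observations
  \If{it returns a local group $(X,V)$}
    \State Create a child with universe $V$, observations $X$ and working sets $E_n\cap V$
    \State $E_n\gets E_n\setminus V$ for each $n\in X$
  \Else \Comment{It returns a regular group $(X,H,\mathcal W)$}
    \State Add $X$ to $\mathcal X$
    \For{$W\in\mathcal W$}
      \State Create a child with universe $W$, observations $\{n\in X:E_n\cap W\ne\emptyset\}$
      \State \quad and working sets $E_n\cap W$
    \EndFor
    \State $E_n\gets E_n\setminus H$ for each $n\in X$
  \EndIf
\EndWhile
\State Process each child in the same way
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
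\emph{Size and time.} Each extraction deletes at least one element from each of at least $\kappa2^{-k}|Y|$ working sets. A node therefore performs at most $M2^k/\kappa$ extractions, and each creates at most $kM^k$ children. The universe of a child is nonempty and at most half as large as that of its parent, so the tree has at most $\Lambda$ levels. The total number of groups is at most
\[
B=\bigl(2kM^{k+1}2^k/\kappa\bigr)^\Lambda.
\]
By~\eqref{eq:parameters}, $\log B\le k\Lambda^{O(1/\delta)}\le\Lambda^{O(1/\delta)}\log(1/\eps)$.

The tables $F$ and $G$ have at most $M^m\le B$ entries. All computations can be done exactly with rational numbers: the squares of slices are rational, level sets are found by sorting them, and (a) is checked by squaring. The number $v(i)$ is proportional to $(1+\rho)^{c_i}$ with $c_i\le2\Lambda/\rho^2$, so all bit lengths are polynomial in $M$, $m$, $1/\rho$ and $\log N$. The total time is $\poly(N,B)$.

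\medskip\noindent\emph{The subfamily.} Fix $S$. We \emph{select} nodes from the top down, starting with the root. At a selected node, select the child of every local group. For each regular group $X$ at that node, proceed as follows. If (hit) holds, put $X$ in $\mathcal X_S$ and select none of its children. Otherwise, fix a collection as in (cover), and select the children that correspond to its members. These choices depend on $S$, but not on any particular observation.

\medskip\noindent\emph{Overlap.} Fix an observation $n$ and a selected node that contains it, with a universe of size~$u$. The groups at this node that contain $n$ delete successive fractions of $E_n$, and these sum to at most $\Lambda$ by~\eqref{eq:harmonic}.

A local group deletes a fraction larger than $\alpha\sqrt{|V|/u}$. Summing over the local groups that contain $n$ gives
\[
\sum_V(|V|/u)^{1/2+\delta}\le Z^{-\delta}\sum_V\sqrt{|V|/u}\le Z^{-\delta}\Lambda/\alpha=\frac12.
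\]
A regular group deletes a fraction at least $1/4$, so at most $4\Lambda$ of them contain~$n$. For each one, the selected children satisfy $\sum_W(|W|/u)^{1/2+\delta}\le1/(8\Lambda)$. Together they contribute at most another~$1/2$.

Hence the universes $U'$ of the selected children that contain $n$ satisfy
\[
\sum_{U'}|U'|^{1/2+\delta}\le u^{1/2+\delta}.
\]
By induction, $n$ lies in at most $M^{1/2+\delta}$ selected nodes on each level, and in at most $\Lambda M^{1/2+\delta}$ altogether. At each of these nodes it lies in at most $4\Lambda$ regular groups. This proves~(i).

\medskip\noindent\emph{Error.} If $n\notin\capt(S)$, then none of its working sets meets~$S$. By (hit) and~(i), the number of such observations in the union of $\mathcal X_S$ is at most
\[
2^{2-k}\sum_{X\in\mathcal X_S}|X|\le16\Lambda^2M2^{-k}N.
\]

Now suppose that $n\in\capt(S)$ but that $n$ lies in no member of $\mathcal X_S$. Fix $i\in A_n\cap S$. Take a deepest selected node at which $i$ belongs to the initial working set of $n$; the root has this property. If a local group deleted $i$ from $E_n$ at this node, then its child would be a deeper such node. Suppose that a regular group deleted it. That group contains $n$, so it is not in $\mathcal X_S$, and its selected sets $W$ cover $S\cap H$. One of them contains $i$, and again there would be a deeper such node. So $i$ is never deleted, and $n$ is among the at most $2^{-k}|Y|$ observations with a nonempty working set when the loop at this node ends. The sizes $|Y|$ of the selected nodes sum to at most $\Lambda MN$. There are therefore at most $\Lambda M2^{-k}N$ observations of this second type.

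The total is at most $17\Lambda^2M2^{-k}N\le\eps N$, which proves~(ii).
\end{proof}

\section{Learning from Samples}
\label{sec:learning}

So far we have considered training error. The dictionary of Theorem~\ref{thm:dictionary} is defined only on the observations from which it was built. It uses no labels, however, so it can be rebuilt to include a test point. This gives a learning algorithm.

Let $\Psi_L$ be the set of linear combinations of cells whose coefficients have absolute sum at most~$L$.

\begin{theorem}[Learning combinations of cells]
\label{thm:learn}
Let $L\ge1$ and $0<\eps,\zeta\le1/2$. Given independent examples from any distribution on $\{0,1\}^M\times\{-1,1\}$, a randomized algorithm outputs a classifier $\hat y$ such that, with probability at least $1-\zeta$,
\[
\Pr(\hat y(x)\ne y)\le\omega+\eps,\qquad\text{where}\quad
\omega=\min_{\psi\in\Psi_L}\tfrac12\,\E\max(0,1-y\psi(x)).
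\]
The number of examples, the training time and the time to evaluate $\hat y$ are all at most $T(L/\eps)\poly(\log(1/\zeta))$.
\end{theorem}

\begin{proof}
Take $Q$ from Theorem~\ref{thm:dictionary} with error $\eps/(4L)$, and draw $N=Q^3\lceil8L/\eps\rceil^2$ examples. Compute $\Phi$ from $x_1,\dots,x_N$, and let $z_n=(\phi(n))_{\phi\in\Phi}$, so that $\|z_n\|_2\le\sqrt Q$. Run online gradient descent from $a_1=0$, with step size $L\sqrt{Q/N}$, on the losses
\[
a\mapsto\tfrac12\max(0,1-y_n\langle a,z_n\rangle),\qquad n=1,\dots,N.
\]
These losses are convex and $\sqrt Q$-Lipschitz. By the standard regret bound \citep{Zinkevich03}, the average loss of the iterates $a_n$ exceeds that of any fixed vector of norm at most $LQ$ by at most $LQ^{3/2}/\sqrt N\le\eps/8$.

Let $\psi$ attain~$\omega$. Approximating each of its cells by Theorem~\ref{thm:dictionary} gives a vector of norm at most $LQ$ whose average loss on the sample exceeds that of $\psi$ by at most $\eps/8$. The expected average loss of the iterates is therefore at most $\omega+\eps/4$.

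Choose $n\in[N]$ and $\tau\in[-1,1]$ uniformly, and predict $y_n$ by the sign of $\langle a_n,z_n\rangle-\tau$. Over the choice of $\tau$, the probability of a mistake is at most the loss at step~$n$. So the overall probability of a mistake is at most $\omega+\eps/4$. The prediction depends on $x_n$, on the other examples, and on $n$ and $\tau$, but not on~$y_n$. Fixing everything except $x_n$ thus defines a classifier, which is evaluated by substituting its argument for $x_n$ and repeating the computation. The pair $(x_n,y_n)$ is independent of what was fixed, so this classifier has expected error at most $\omega+\eps/4$.

Taking $\psi=0$ shows that $\omega\le1/2$. By Markov's inequality, the error is then at most $\omega+\eps/2$ with probability at least $\eps/4$. Generate $O(\eps^{-1}\log(1/\zeta))$ such classifiers independently, and return the one that performs best on $O(\eps^{-2}\log(1/(\eps\zeta)))$ fresh examples. With probability at least $1-\zeta$, one candidate has error at most $\omega+\eps/2$ and every error is estimated within $\eps/4$.
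\end{proof}

\begin{corollary}[Rule lists, trees and DNF]
\label{cor:learn}
The following can be done with probability at least $0.99$, under every distribution, by improper learners.
\begin{enumerate}
\item[(i)] For arbitrary labels, come within $\eps$ of the error of the best rule list, or of the best conjunction, in time $2^{M^{1/4+o(1)}\log^2(1/\eps)}$.
\item[(ii)] For arbitrary labels, come within $\eps$ of the error of the best decision tree with $s$ leaves, in time $2^{M^{1/4+o(1)}\log^2(s/\eps)}$.
\item[(iii)] For labels given exactly by an $s$-term DNF formula over $M$ variables, achieve error at most $\eps$ in time $2^{M^{1/4+o(1)}\log^2(s/\eps)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
An $L$-cell model belongs to $\Psi_L$ and takes values $\pm1$, so its loss in Theorem~\ref{thm:learn} equals its error. Rule lists and conjunctions are $(M+1)$-cell models, and powers of $\log M$ are absorbed by $M^{o(1)}$. This gives (i) and~(ii). For a DNF formula with terms $c_1,\dots,c_s$, the function $2\sum_jc_j-1$ belongs to $\Psi_{2s+1}$ and has loss zero.
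\end{proof}

\section{Conclusion and Future Work on Bounds}

The equivalent points bound certifies noise by finding observations that no model can tell apart. The balanced weights bound uses weightings of the two classes that no cell can tell apart. By reducing overlap from $M$ to $M^{1/2+o(1)}$, we can verify such weightings to inverse polynomial accuracy with $2^{M^{1/4+o(1)}}$ linear conditions, however the features are correlated.

Three limitations remain. First, the guarantee that $\hat b$ nearly reaches the Bayes error needs a very large sample. Theorem~\ref{thm:balanced} holds for samples of any size, so a cheaper way to verify balance on real data would be immediately useful in branch-and-bound. Second, Theorem~\ref{thm:exact} is fast only when a short list is close to the Bayes error. We give no improved algorithm for minimizing $R$ on worst-case labels. Third, Proposition~\ref{prop:lower} shows that the exponent $1/4$ cannot be improved by a better overlap bound of the same form, but it is not a lower bound for certification or learning. A smaller exponent might come from polynomials that are allowed to be very large on a few observations, and we leave this open.

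\appendix

\section{Proof of Proposition~\ref{prop:lower} (Lower Bound on Overlap)}
\label{app:lower}

We use the spectral method of \citet{Razborov03}. Identify each observation with a vector $x\in[r]^r$. Consider only the sets $S$ that contain one value of each attribute, and identify them with vectors $s\in[r]^r$ as well. Then $s$ captures $x$ exactly when they agree in some coordinate.

As in the proof of Theorem~\ref{thm:dictionary}, take $P$ of degree $D=O(\sqrt h)$ with $P(0)=1$ and $|P(j)|\le1/100$ for $j=1,\dots,h$. Let $\Gamma(s,x)$ be $P$ evaluated at the number of members of $\mathcal X_s$ that contain~$x$. The $N\times N$ matrix $\Gamma$ has entries in $[-1,1]$. Its rows lie in the span of the intersections of at most $D$ groups, so its rank is at most $Q=(B+1)^D$. Its trace norm is therefore at most $N\sqrt Q$.

Let $\gamma(j)$ be the average of $\Gamma$ over the pairs that agree in exactly $j$ coordinates. Over all pairs, $\Gamma$ differs from the indicator of having no agreement by at most $0.02$ on average. A uniform pair has no agreement with probability at least $1/4$, and exactly one with probability at least~$1/4$. Hence
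\[
\gamma(0)\ge0.92,\qquad \gamma(1)\le0.08,\qquad |\gamma(j)|\le1\ \text{ for all }j.
\]

Let $I$ and $J$ be the $r\times r$ identity and all-ones matrices. With $z$ uniform over the vectors in $\{0,1\}^r$ of weight $j$, put
\[
\Pi_j=\E_z\bigotimes_{i=1}^r\Bigl(z_iI+(1-z_i)\frac{J-I}{r-1}\Bigr),
\]
so that $\gamma(j)=\operatorname{tr}(\Gamma\Pi_j)/N$. Take an orthonormal basis of $\mathbb R^r$ that contains a constant vector. Its tensor products diagonalize every~$\Pi_j$. On a product with $t$ nonconstant factors, the eigenvalue is
\[
\xi_t(j)=\E_z\prod_{i=1}^t\Bigl(z_i-\frac{1-z_i}{r-1}\Bigr).
\]
A product of $q$ distinct coordinates of $z$ has mean $\binom jq/\binom rq$. This is a polynomial of degree $q$ in $j$, and it is at most $(j/r)^q$. Hence $\xi_t$ is a polynomial of degree at most $t$, and for integers $0\le j\le r/4$,
\[
|\xi_t(j)|\le\E_z\prod_{i=1}^t\Bigl(z_i+\frac1{r-1}\Bigr)\le\Bigl(\frac jr+\frac1{r-1}\Bigr)^t\le2^{-t}.
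\]

In any orthonormal basis, the absolute values of the diagonal entries of $\Gamma$ sum to at most its trace norm. So $\gamma(j)=\sum_tc_t\,\xi_t(j)$ with $\sum_t|c_t|\le\sqrt Q$. Drop the terms with $t>\log Q+7$. The result is a polynomial of degree at most $\log Q+7$ that is within $0.01$ of $\gamma$ at every integer in $[0,r/4]$. It is bounded by $1.01$ in absolute value at these integers, and its derivative has absolute value at least $0.8$ somewhere in $[0,1]$.

By the inequality of Ehlich--Zeller and Rivlin--Cheney \citep[see][]{NS94}, a polynomial that takes values in an interval of length $b$ at $0,1,\dots,n$, and whose derivative reaches absolute value $c$ on $[0,n]$, has degree at least $\sqrt{cn/(c+b)}$. Thus $\log Q+7=\Omega(\sqrt r)$. Since $\log Q=O(\sqrt h\log B)$, we conclude that $h=\Omega(r/\log^2B)$. \qed

\end{document}
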